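# Think Locally, Speak Briefly: The Exact Price of Personalization and the Smallest Global Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning lets devices with related data improve each other's predictions. Liang et al. computed the error of mixing a local and a global linear model, and argued that local models should make communication cheaper. Their theorem assumes exact transmission and many more samples than parameters. In the same model, with dimension and sample size growing proportionally, we determine the smallest *personalized* error that any protocol can reach with a given number of bits, using any number of rounds. The optimal protocol does not require the server to form a global model, and it beats the best mixture with finitely many bits per parameter. We also determine the size of the *smallest global model* that serves new devices with different amounts of data and different accuracy targets. Both lower bounds use a new inequality: a short transcript cannot be tailored to the directions in which a device's own data are weak.

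## 1 Introduction

In federated learning, devices with related but different data train predictors together without pooling the data [2]. Liang et al. [1] proposed keeping part of each model local so that less has to be shared. Their main theorem concerns $M$ regressions in dimension $d$, with $N$ samples each, data variance $\sigma^2$ and device variance $\rho^2$. Giving weight $\alpha$ to the local fit and $1-\alpha$ to the global fit yields error
$$\alpha^2\nu+(1-\alpha)^2\tfrac{M-1}{M}\rho^2+(1-\alpha^2)\tfrac{\nu}{M},\tag{1}$$
where $\nu=d\sigma^2/N$. The minimum over $\alpha$ is
$$\mathcal E_{\rm LG}(\nu,M)=\nu\,\frac{\rho^2+\nu/M}{\rho^2+\nu}.\tag{2}$$

This covers one family of estimators, takes $N\gg d$, and charges nothing for communication. We strengthen it in three respects, in the limit $d\to\infty$ with $N/d\to\kappa$.

1) *Optimality:* Theorem 1 gives the least personalized error for every bit budget and every $\kappa>0$, over all interactive protocols. Formula (2) is a limiting case, and a finite budget beats it for every $\kappa>1$.

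2) *No global model:* For $\kappa>1$, the theorem allows the shared vector to be arbitrary and unbounded. No finite transcript then lets the server estimate that vector with bounded error, yet the devices can approach centralized accuracy.

3) *Heterogeneity:* Theorem 2 gives the exact size of a global model that meets prescribed error targets on several classes of new devices at once.

## 2 Related Work

**Personalized Federated Learning** is well understood when bits are free. Minimax rates appear in [3], matrix-weighted shrinkage in [4], and exact asymptotic risks of particular methods in [5, 6]. Yu et al. [7] relate accuracy to rounds for a regularized objective. Closest to our question, Ozkara et al. [8] quantize the $\alpha$-mixture for Gaussian means and bound its error from above. To our knowledge, the optimal personalized error under a bit budget was not known for regression with private random designs.

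**Distributed Estimation** usually asks for one estimate at a server [9, 10]. We use its factorization of transcript likelihoods and its identification of the transcript's score with a conditional expectation [10]. Here there are $M$ targets, and each receiver has side information and a loss whose geometry nobody else knows.

**Source Coding** provides the closest exact formulas: the Gaussian CEO problem [11], coding with side information [12], and its extension to several receivers [13]. Our formulas take these classical forms when every Gram matrix is a multiple of the identity, and we claim no novelty for those forms. Walsh and Ramanan [14] give achievable rates when every node estimates. Summing one cut bound per receiver follows [15].

**Message Passing** underlies our protocol, which is a damped and noisy form of expectation propagation [16]. Compressed message passing was studied in [17], and our encoder is the Poisson construction of [18]. The lower bounds borrow Gaussian perturbation from stochastic localization [19]. They also use Subag's observation [20] that free energies restricted to small overlaps concentrate unusually well.

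## 3 Local Global Binning

**Notation:** Device $m\in[M]$, with $M\ge2$, holds $D_m=(X_m,y_m)$, where
$$y_m=X_mu_m+\epsilon_m,\qquad u_m=v+r_m.$$
The matrix $X_m\in\mathbb R^{N\times d}$ has i.i.d. $\mathcal N(0,1/d)$ entries. Independently, $r_m\sim\mathcal N(0,\rho^2I)$, $\epsilon_m\sim\mathcal N(0,\sigma^2I)$ and $v\sim\mathcal N(0,\tau^2I)$. The constants $M$, $\kappa,\sigma,\tau>0$ and $\rho\ge0$ are fixed and known. Put $p_0=\tau^{-2}$. When $\kappa>1$ we also allow $\tau=\infty$, meaning that $p_0=0$ and errors are maximized over all $v\in\mathbb R^d$. Logarithms are natural.

The *error* of $\hat u_m$ is its excess test loss $\mathbb E\|\hat u_m-u_m\|^2/d$. With this scaling, (1) is exact for mixing a local least-squares fit with the average of all local fits, provided $\nu=d\sigma^2/(N-d-1)$.

### 3.1 Local Estimation

Each device computes
$$A_m=\Big(I+\tfrac{\rho^2}{\sigma^2}X_m^\top X_m\Big)^{-1},\qquad \Lambda_m=\tfrac1{\sigma^2}A_mX_m^\top X_m,\qquad h_m=\tfrac1{\sigma^2}A_mX_m^\top y_m .$$
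Then $A_m=I-\rho^2\Lambda_m$, and $(\Lambda_m,h_m)$ is sufficient for $v$. Given $X_m$ and $v$, the score $S_m=h_m-\Lambda_mv$ has law $\mathcal N(0,\Lambda_m)$.

Let $\mu$ be the limiting eigenvalue law of $\Lambda_m$, and define
$$\frac1{p+\gamma(p)}=\int\frac{d\mu}{p+\lambda},\qquad \iota(p)=\frac12\int\log\frac{p+\lambda}{p_0+\lambda}\,d\mu,$$
$$\mathcal E(p)=\int\Big[\rho^2(1-\rho^2\lambda)+\frac{(1-\rho^2\lambda)^2}{p+\lambda}\Big]d\mu .$$
To interpret these, suppose an isotropic Gaussian hint raises the prior precision of $v$ to $p$. The hint gives the device $\iota(p)$ nats per coordinate, the device's data add effective precision $\gamma(p)$, and its error becomes $\mathcal E(p)$.

### 3.2 Global Exchange

A *protocol* writes bits on a public board. The bits so far and shared randomness determine who writes next, and each bit may depend on the writer's data and private coins. Each device's final estimate uses its own data and the board. This includes every server-based method, with downlink messages free of charge. The protocol has *rate* $r$ if it always writes at most $rMd/\log2$ bits.

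> **Algorithm 1 (LG-Bin).** Start with vectors $H_m=0$ and numbers $j_m=0$. Throughout, put
> $$p_m=p_0+\sum_{l\ne m}j_l,\qquad \hat v_m=(p_m+\Lambda_m)^{-1}\Big(h_m+\sum_{l\ne m}H_l\Big).$$
> The devices take turns. A step of size $\Delta$ by device $m$ is:
>
> 1. Set $\theta=\Delta/(\gamma(p_m)-j_m)$.
> 2. With fresh $\xi\sim\mathcal N(0,I)$, form $Y=\theta\big[(p_m+\gamma(p_m))\hat v_m-\sum_lH_l\big]+\sqrt{\Delta(1-\theta)}\,\xi$.
> 3. Write a short hash of $Y$. Each other device $l$ recovers $Y$ by searching near $\Delta\hat v_l$ (Lemma 1).
> 4. Update $H_m\leftarrow H_m+Y$ and $j_m\leftarrow j_m+\Delta$.

### 3.3 Inference at Test Time

Device $m$ predicts with $\hat u_m=A_m\hat v_m+\rho^2h_m$. For $N>d$, this mixes the local least-squares fit with $\hat v_m$, using the matrix $I-A_m$ in place of $\alpha$.

We adapt the two settings of [1]. In **Local Test**, the error is averaged over the $M$ training devices. In **New Test**, a fresh device with the same $v$ and a fresh $r$ receives a global model and combines it with its own samples.

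## 4 Theoretical Analysis

We first evaluate the two extremes and then give the optimum between them. Proofs are in Appendix A.

**Proposition 1.** Any estimator can be written as $\hat u_m=A_m\hat v_m+\rho^2h_m$, and its error is
$$\tfrac1d\,\mathbb E\big[\rho^2\operatorname{tr}A_m+\|A_m(\hat v_m-v)\|^2\big].$$
Moreover, with $\nu(p)=(\sigma^2+\mathcal E(p))/\kappa$,
$$\frac1{\mathcal E(p)}=\frac1{\nu(p)}+\frac p{1+p\rho^2},\qquad \gamma(p)=\frac1{\rho^2+\nu(p)}.\tag{3}$$
The function $\gamma$ is positive, bounded, nondecreasing and concave.

Put $p(j)=p_0+(M-1)j$. By concavity, $\gamma(p(j))=j$ has a unique positive solution $j_*$.

**Analysis of the baselines:** A budget of zero allows only local training, while an unlimited budget allows pooling all the data.

**Proposition 2.** The least Local Test error tends to $\mathcal E(p_0)$ without communication, and to $\mathcal E(p(j_*))$ with all data pooled. For $\tau<\infty$, the pooled posterior variance of $v$ per coordinate tends to $1/p_*$, where $p_*=p_0+Mj_*$.

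**Analysis of LG-Bin:** For $0\le j<j_*$, define
$$R(j)=\frac12\int_0^j\frac{dx}{\gamma(p(x))-x}+\frac{\iota(p(j))}{M-1}.\tag{4}$$
This increases continuously from $0$ to $\infty$, so it parametrizes every budget.

**Theorem 1.** For every $j\in[0,j_*)$, the least Local Test error over all protocols of rate $R(j)$ converges to $\mathcal E(p(j))$. LG-Bin with small steps approaches this value.

**Corollary 1.** Let $\kappa>1$.

(a) At some finite rate, LG-Bin has limiting error strictly below $\mathcal E_{\rm LG}(\sigma^2/(\kappa-1),M)$, the limiting error of the best $\alpha$-mixture with exact communication.

(b) Let $\tau=\infty$, and let $\kappa\to\infty$ with $\sigma^2/\kappa=\nu$ fixed. The optimal curve tends to
$$\text{error}=\mathcal E_{\rm LG}(\nu,M'),\qquad \text{rate}=\frac12\log\frac{M-1}{M-M'}+\frac{\log M'}{2(M-1)},\qquad 1\le M'<M .$$

In the regime of [1], a bit budget therefore replaces the number of devices by an effective number $M'$.

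**Analysis of the global model:** Now let $\tau<\infty$ and make training free. A *global model of size $s$* is any string of at most $sd/\log2$ bits computed from all the training data. New devices come in $L$ classes, with limiting ratios $N/d$ equal to $0\le\kappa_1<\dots<\kappa_L$. Write $\mathcal E_k,\iota_k$ for the functions of class $k$.

**Theorem 2.** Let $p_0=q_0\le q_1\le\dots\le q_L<p_*$. The infimum of the sizes at which one global model gives every class $k$ limiting error at most $\mathcal E_k(q_k)$ is
$$\frac12\log\frac{p_*-p_0}{p_*-q_L}+\sum_{k=1}^L\big[\iota_k(q_k)-\iota_k(q_{k-1})\big].\tag{5}$$

The optimal model is layered. Each layer is priced by the least informed class that needs it, and more local data make that layer cheaper. This makes precise the claim of [1] that local learning permits a smaller global model.

## 5 Worked Examples

**Many samples:** Take $M=100$ in Corollary 1(b). About $1.03$ bits per parameter per device give $M'=75.25$.

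**Few samples:** Take $M=100$, $\kappa=2$, $\rho=\sigma=1$ and $\tau=\infty$. The best $\alpha$-mixture has error $0.505$. At $j=0.02$, equation (3) gives error about $0.501$. Since $\gamma\ge1/2$, equation (4) shows that this takes fewer than $0.06$ bits per parameter per device. Larger budgets bring the error down to about $0.418$.

## 6 Conclusion

We determined the optimal personalized error at every bit budget, and the smallest global model for new devices with unequal amounts of data. The results are asymptotic and assume Gaussian data with known variances. The codes take exponential time. Efficient codes, and a version of Theorem 1 for unequal training devices, remain open.

## References

[1] P. P. Liang et al. Think locally, act globally: federated learning with local and global representations. arXiv:2001.01523.

[2] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

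[3] S. Chen, Q. Zheng, Q. Long, W. Su. arXiv:2103.01901.

[4] M. Konobeev, I. Kuzborskij, C. Szepesvári. arXiv:2011.00344.

[5] G. Cheng, K. Chadha, J. Duchi. arXiv:2108.07313.

[6] E. Schnoor, M. Tiomoko, A. Jung. arXiv:2610.20075.

[7] X. Yu, Z. He, Y. Sun, L. Xue, R. Li. arXiv:2410.08934.

[8] K. Ozkara, A. Girgis, D. Data, S. Diggavi. arXiv:2207.01771.

[9] Y. Zhang, J. Duchi, M. Jordan, M. Wainwright. NeurIPS, 2013. M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. STOC, 2016.

[10] L. Barnes, Y. Han, A. Özgür. JMLR, 2020. L. Barnes, A. Özgür. arXiv:2102.05802.

[11] Y. Oohama. IEEE Trans. Inf. Theory, 2005. V. Prabhakaran, D. Tse, K. Ramchandran. ISIT, 2004.

[12] A. Wyner, J. Ziv. IEEE Trans. Inf. Theory, 1976.

[13] C. Heegard, T. Berger. IEEE Trans. Inf. Theory, 1985.

[14] J. Walsh, S. Ramanan. Coding perspectives for collaborative distributed estimation over networks. Drexel University report.

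[15] I. Csiszár, P. Narayan. IEEE Trans. Inf. Theory, 2004.

[16] T. Minka. UAI, 2001. S. Rangan, P. Schniter, A. Fletcher. IEEE Trans. Inf. Theory, 2019.

[17] P. Han, J. Zhu, R. Niu, D. Baron. arXiv:1601.04595.

[18] C. T. Li, A. El Gamal. IEEE Trans. Inf. Theory, 2018. C. T. Li, V. Anantharam. Same journal, 2021.

[19] R. Eldan. Taming correlations through entropy-efficient measure decompositions. Probab. Theory Relat. Fields, 2020.

[20] E. Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576.

[21] Z. Bai, J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*, 2010.

[22] B. Collins, P. Śniady. Commun. Math. Phys., 2006.

[23] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*, 2019.

## Appendix A: Theoretical Analysis

Write $(x|y)=\langle x,y\rangle/d$ and $|x|^2=(x|x)$. Entropy, differential entropy and mutual information are $\mathsf H$, $\mathsf h$ and $\mathsf I$. "W.h.p." means with probability tending to one.

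The lemmas concern finitely many *parties*, independent given $v$, each with its own law $\mu_m$ and functions $\gamma_m,\iota_m$. A party is either a device or the pooled training set, whose statistics are $(\sum\Lambda_m,\sum h_m)$. Each party's matrix is orthogonally invariant, with norm at most $\lambda^{\max}+o_P(1)$ for a constant $\lambda^{\max}$.

For a device, the Marchenko–Pastur and Bai–Yin theorems [21] give convergence of the eigenvalue law, $\rho^2\lambda^{\max}<1$, and a spectrum bounded away from zero w.h.p. if $\kappa>1$. For the pooled set, convergence follows from the first of these standard facts.

**(F1) Asymptotic freeness [22].** If the $f_i$ are continuous, $\int f_i\,d\mu_{m_i}=0$ and $m_i\ne m_{i+1}$, then $d^{-1}\operatorname{tr}\prod_if_i(\Lambda_{m_i})\to0$ in probability.

**(F2) Concentration [23].** A function on $SO(d)$ that is $\ell$-Lipschitz in Frobenius norm deviates from its Haar mean by more than $t$ with probability at most $2e^{-cdt^2/\ell^2}$.

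**(F3) Integration by parts.** If a smooth positive density $f$ satisfies $\nabla^2\log f\succeq-CI$, then every smooth vector field $\phi$ satisfies
$$\mathbb E_f(\operatorname{div}\phi+\langle\phi,\nabla\log f\rangle)^2\le\mathbb E_f\|\nabla\phi\|_F^2+C\,\mathbb E_f\|\phi\|^2 .$$
For compactly supported $\phi$, the left side equals $\mathbb E_f[\operatorname{tr}((\nabla\phi)^2)-\phi^\top(\nabla^2\log f)\phi]$. Cutoffs and Fatou's lemma give the general case.

**(F4) Localization [19].** If a vector is additionally observed in isotropic Gaussian noise of precision $s$, its posterior covariance $C$ satisfies $\frac{d}{ds}\mathbb E\operatorname{tr}C=-\mathbb E\|C\|_F^2$.

**Proof of Proposition 1.** Given $v$ and all the data, $u_m\sim\mathcal N(A_mv+\rho^2h_m,\rho^2A_m)$. This gives the decomposition.

If $v$ has prior precision $p$, then $u_m$ has prior precision $z=p/(1+p\rho^2)$. Hence $\mathcal E(p)=\lim d^{-1}\operatorname{tr}(z+X_m^\top X_m/\sigma^2)^{-1}$, and the first identity in (3) is the Marchenko–Pastur equation.

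The posterior variance of $v$ is an affine function of that of $u_m$, with coefficients independent of the design. It therefore equals its value when $u_m$ is observed in isotropic noise of variance $\nu(p)$. This is the second identity. The case $p=0$ follows by continuity.

Finally, $p+\gamma(p)$ is the harmonic mean of $p+\lambda$. It is concave, has slope at least one, and is at most the arithmetic mean. ∎

### A.1 Analysis of LG-Bin

**Lemma 1.** Run any fixed finite sequence of steps, each with $0<\Delta<\gamma_m(p_m)-j_m$.

(a) At every stage, for every party $l$ and continuous $f$,
$$(\hat v_l-v\,|\,f(\Lambda_l)(\hat v_l-v))\to\int\frac{f(\lambda)}{p_l+\lambda}\,d\mu_l\quad\text{in probability.}$$

(b) For every $\epsilon>0$, a step can be conveyed w.h.p. with $d(r+\epsilon)$ nats to any set of listeners $l$ who know the earlier messages, where
$$r=\tfrac12\log\tfrac1{1-\theta}+\max_l\,[\iota_l(p_l+\Delta)-\iota_l(p_l)].$$

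*Proof.* Write $\approx$ for equality up to $o_P(1)$. Put $b_m=H_m-j_mv$ and
$$c_m=-p_0v+\sum_{l\ne m}b_l,\qquad F_m=\frac{p_m+\gamma_m(p_m)}{p_m+\Lambda_m},\qquad U_m=F_m(S_m+c_m)-c_m .\tag{6}$$
The eigenvalue function of $F_m$ has $\mu_m$-mean one. Substitution gives $\hat v_m-v=(p_m+\Lambda_m)^{-1}(S_m+c_m)$, and shows that a step adds to $b_m$ the increment
$$\delta=Y-\Delta v=\theta(U_m-b_m)+\sqrt{\Delta(1-\theta)}\,\xi .$$
If $p_0=0$, none of these errors and increments depends on $v$.

Define *words* recursively. The vector $p_0v$ is a word of type $0$. The noises drawn by party $m$ and the vectors $f(\Lambda_m)S_m$ are words of type $m$. If $x$ is a word of another type and $\int f\,d\mu_m=0$, then $f(\Lambda_m)x$ is a word of type $m$.

Two words with different Gaussian seeds have inner product $\approx0$. With the same seed, their inner product concentrates at a multiple of a normalized trace. Repeatedly split adjacent factors with the same index into their mean and centered parts. By (F1), the trace vanishes unless both words were built by the same sequence of parties. In particular, words of different types are asymptotically orthogonal.

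By induction, $b_m$ and $U_m$ are combinations of words of type $m$, and $c_m$ contains none. Also $U_m$ is asymptotically orthogonal to $m$'s own noises. For combinations $x,x'$ with no word of type $m$,
$$(x|f(\Lambda_m)x')\approx(x|x')\textstyle\int f\,d\mu_m,\qquad (x|f(\Lambda_m)S_m)\approx0 .\tag{7}$$

We show by induction over steps that the increments are asymptotically orthogonal with $|\delta|^2\approx\Delta$. We also show that, just after $m$ speaks, $U_m-b_m$ is asymptotically orthogonal to all of $m$'s increments.

Drop the subscript $m$ and number its turns by superscripts. For $i\le k$, the hypothesis gives $(c^i|c^k)\approx p^i$. By (7),
$$(U^i|U^k)\approx\int F^iF^k\,(\lambda+p^i)\,d\mu-p^i=\gamma(p^i).$$
So $U^k-U^{k-1}$ is orthogonal in the limit to the earlier $U^i$ and noises, and hence to the earlier increments. The same then holds for $U^k-b^{k-1}$, which gives
$$|U^k-b^{k-1}|^2\approx\gamma(p^k)-j^{k-1}=\Delta/\theta.\tag{8}$$
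Thus $\delta^k$ is orthogonal to the earlier increments, and $|\delta^k|^2\approx\Delta\approx(\delta^k|U^k-b^{k-1})$. This closes the induction. Part (a) follows from (7) and $|c_l|^2\approx p_l$.

For (b), share a fresh unit-rate Poisson process of points $(y,t)$ in $\mathbb R^d\times\mathbb R_+$. Give each point an independent uniform label of $\lfloor d(r+\epsilon)/\log2\rfloor$ bits. Let $\varphi$ be the Gaussian density from which $Y$ is to be drawn. The speaker selects the point minimizing $t/\varphi(y)$ and writes its label.

By the Poisson mapping theorem, the selected $y$ has density $\varphi$ and the minimum is a standard exponential variable. So w.h.p. its second coordinate is at most $t_0=(2\pi e\Delta(1-\theta))^{-d/2}e^{\epsilon d/4}$.

For listener $l$, we have $Y-\Delta\hat v_l=\delta-\Delta(p_l+\Lambda_l)^{-1}(S_l+c_l)$. Put $\Sigma_l=\Delta I+\Delta^2(p_l+\Lambda_l)^{-1}$. By (7), $|\Sigma_l^{-1/2}(Y-\Delta\hat v_l)|^2\approx1$. Thus $Y$ lies w.h.p. in an ellipsoid known to $l$, of volume at most $\det(2\pi e\Sigma_l)^{1/2}e^{\epsilon d/4}$.

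By Markov's inequality, w.h.p. at most $e^{d(r+3\epsilon/4)}$ points lie in this ellipsoid with $t\le t_0$. W.h.p. only the selected one carries the written label. ∎

To pass to expected errors, a device reverts to its initial estimate $(p_0+\Lambda_m)^{-1}h_m$ if decoding breaks down or moves the estimate by more than $C\sqrt d$. For large $C$ this has vanishing probability. The initial squared error per coordinate has bounded second moment, by Gaussian moments if $p_0>0$ and inverse Wishart moments if $p_0=0$. Hence device $m$'s error tends to $\mathcal E_m(p_m)$.

**Proof of Proposition 2.** Let $\tau<\infty$. The first claim is Gaussian conditioning.

Run LG-Bin in turns, with small equal steps, until every $j_m$ equals $j<j_*$. This is admissible because a speaker always has $p_m\ge p(j_m)$. Put $p=p(j)$, $H=\sum H_m$ and $\hat v=H/(p+j)$. Then $|\hat v-v|^2\to1/(p+j)$, and
$$(p+\gamma(p))\hat v_m-H=U_m-b_m+(\gamma(p)-j)v .$$
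By (8), $|\hat v_m-\hat v|\to0$ as $d\to\infty$ and then $j\uparrow j_*$. Summing the equations $(p+\Lambda_m)\hat v_m=h_m+H-H_m$ gives $|(p_0+\sum\Lambda_m)\hat v-\sum h_m|\to0$ in the same limit.

So $\hat v$ and every $\hat v_m$ approach the pooled posterior mean, whose squared error per coordinate is uniformly integrable. This proves the other claims. For $\tau=\infty$, the protocol gives the upper bounds, and letting $p_0\downarrow0$ gives the lower bounds. ∎

### A.2 Preparing the Lower Bounds

In Sections A.2 to A.4, $\tau<\infty$ and the transcript $\Pi$ has $B=O(d)$ bits. By Carathéodory's theorem, shared randomness can be reduced to boundedly many values without increasing any error. One party can draw and announce this value with $O(1)$ bits. We include private coins in the data, so the protocol is deterministic. The event that the transcript begins with $\pi$ is then a rectangle $\bigcap_m\{D_m\in\mathcal R_m^\pi\}$.

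**Rounding.** Fix a large $n$. For each party, sort the eigenvectors of $\Lambda$ by increasing eigenvalue, breaking ties by Haar rotations. Cut them into $n$ *bands* of dimension $d/n+O(1)$, with projections $P=(P_1,\dots,P_n)$. For $a<n$, let $\lambda_a$ be $1/n$ plus the upper $a/n$-quantile of $\mu$. Let $\lambda_n=\lambda^{\max}+1/n$ and $\bar\Lambda=\sum\lambda_aP_a$.

There are $s_0>0$ and constants $\delta_a$, with $\sum_a\delta_a$ bounded independently of $n$, such that w.h.p.
$$\bar\Lambda-\textstyle\sum_a\delta_aP_a\preceq\Lambda\preceq(\bar\Lambda^{-1}+s_0I)^{-1}.\tag{9}$$
We condition on (9) for every party. It involves only eigenvalues, so it preserves independence and invariance. It costs $o(1)$ in errors and $o(d)$ in entropy or information.

Given $(v,P_m)$, let $z_m\sim\mathcal N(v,\bar\Lambda_m^{-1})$, and let $W_m$ be an independent Brownian motion in $\mathbb R^d$. By (9) and sufficiency, we may generate $D_m$ from $(P_m,z_m+W_m(s_0))$ using independent randomness. We then draw $u_m$ given $(v,D_m)$. By (9), revealing $(P_m,z_m)$ in addition to $D_m$ gives $O(d/n)$ nats about $v$.

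For a device, put $w_a=(1-\rho^2\lambda_a)^2$. These weights are positive and nonincreasing, and $|A e|^2\ge\sum_aw_a|P_ae|^2$ for every vector $e$.

Finally, for each possible prefix $\pi$, set
$$g_m^\pi(s,x)=\mathbb P(D_m\in\mathcal R_m^\pi\mid v+W_m(s)=x),\qquad 0\le s\le s_0 .$$
This function is smooth and positive, and it solves the backward heat equation. The probability of $\pi$ given $v$ is $\prod_mg_m^\pi(0,v)$.

### A.3 The Cost of Speaking

Fix $\eta>0$. Let $\chi(y)=1/y$ for $y\ge\eta$, continued by its tangent line for $y<\eta$. It is positive, convex, decreasing and Lipschitz, and $\chi(y)\le1/y$ for $y>0$.

**Lemma 2.** For every $\epsilon>0$ and all large $d$, there is a bounded random piecewise linear path $(j_m(t))_m$ with the following properties. It starts at $0$, is nondecreasing in each coordinate, and has $j_m=0$ for silent parties. With $p_m=p_0+\sum_{l\ne m}j_l$,
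$$\frac{\mathsf H(\Pi\mid v)}d\ge\frac12\,\mathbb E\sum_m\int\chi\big(\gamma_m(p_m)-j_m\big)\,dj_m-\epsilon .$$
Each device $m$ has error at least $\mathbb E\,\mathcal E_m(p_m^{\rm end})-\epsilon$.

*Proof.* We work with $\bar\Lambda_m$, the score $S_m=\bar\Lambda_m(z_m-v)$, and the corresponding rounded functions $\gamma_m,\mathcal E_m$. This suffices because these functions converge locally uniformly as $n\to\infty$, and our path will be bounded independently of $n$.

**Step 1: revealing some noise.** Pad the transcript to length $B$ and fix $K$. Let $\Pi_k$ be its first $\lfloor kB/K\rfloor$ bits. Define
$$b_m^k(s)=\nabla\log g_m^{\Pi_k}(s,v+W_m(s))=\mathbb E[S_m\mid v,W_m([0,s]),\Pi_k].$$
With the same conditioning, differentiation in $v$ gives
$$\nabla b_m^k=\operatorname{Cov}(S_m\mid\cdot)-\mathbb E[\bar\Lambda_m\mid\cdot].\tag{10}$$

Given $(v,\Pi_k)$, the process $b_m^k(s)$ is a martingale. By Doob's transform, $W_m$ is a Brownian motion with drift $b_m^k$. Itô's formula gives
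$$\mathbb E\int_0^{s_0}\|\nabla b_m^k\|_F^2\,ds\le\mathbb E\|S_m\|^2=O(d).$$
It also shows that the nonpositive process $\log(g_m^{\Pi_k}/g_m^{\Pi_{k-1}})(s,v+W_m(s))$ has drift $\frac12\|b_m^k-b_m^{k-1}\|^2$. Hence
$$\frac12\,\mathbb E\Big[\int_0^{s_0}\|b_m^k-b_m^{k-1}\|^2ds\,\Big|\,v,\Pi_k\Big]\le\ell_k:=-\log\mathbb P(\Pi_k\mid v,\Pi_{k-1}).$$
Counting blocks gives $\mathbb P(\ell_k>(B/K+1)\log2+x)\le e^{-x}$. Thus $\mathbb E\ell_k^2\le C(d/K)^2$ for large $d$.

Draw the $s_m$ independently and uniformly from $[0,s_0]$. Put $\omega=(s_m,W_m(s_m))_m$ and $b_m^k=b_m^k(s_m)$. Then $\mathbb E\|\nabla b_m^k\|_F^2=O(d)$. The parties are independent given $(v,\Pi_k)$, so
$$\mathbb EZ\le \frac CK,\qquad Z:=\sum_k\sum_{l\ne m}|b_m^k-b_m^{k-1}|^2\,|b_l^k-b_l^{k-1}|^2,\tag{11}$$
with $C$ independent of $K$. Thus two parties rarely make substantial progress in the same block, however often they alternate.

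**Step 2: inner products.** Write $\simeq$ for equality up to $O_P(d^{-1/4})$. Set $j_m^k=\sum_{i\le k}|b_m^i-b_m^{i-1}|^2$, and define $p_m^k,c_m^k,F_m^k,U_m^k$ as in Algorithm 1 and (6).

Let $\phi$ be a function of $v,\omega,\Pi_k$ and the other parties' $(P_l,z_l)$, with $|\phi|=O_P(1)$. The covariance in (10) has norm $O_P(\sqrt d)$, so conditional Chebyshev gives
$$(\phi|b_m^k)\simeq(\phi|S_m).\tag{12}$$

Next let $\phi$ be $v$ or any $b_l^i$ with $i\le k$. Given $(\omega,P_m,z_m,\Pi_k)$, the log-density of $v$ has gradient $S_m+c_m^k$. By (10), its Hessian is bounded below. For each band of party $m$, (F3) gives
$$(\phi|P_a(S_m+c_m^k))\simeq-\operatorname{tr}(P_a\nabla\phi)/d .$$
Given $(v,\omega)$, the projection $P_a$ is Haar distributed and $\nabla\phi$ takes at most $2^B$ values. By (F2) and a union bound,
$$\operatorname{tr}(P_a\nabla\phi)=d^{-1}\operatorname{tr}P_a\operatorname{tr}\nabla\phi+O_P(\|\nabla\phi\|_F).$$
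Comparing one band with the sum over all bands yields
$$(\phi|P_a(S_m+c_m^k))\simeq\tfrac1n(\phi|S_m+c_m^k).\tag{13}$$

For $i\le k$ and $l\ne m$, (12) gives $(b_m^i|b_m^k)\simeq(b_m^i|S_m)\simeq|b_m^i|^2$ and $(b_l^i|b_m^k)\simeq(b_l^i|S_m)\simeq(S_l|S_m)\simeq0$. Likewise $(v|b_m^k)\simeq0$ and $(b_l^k|P_aS_m)\simeq0$. So $v$ and all increments of all the $b_m$ are pairwise orthogonal in this sense.

Now fix $m$ and drop it from the notation. Using (13), for $i\le k$,
$$(c^i|P_ac^k)\simeq p^i/n,\qquad (c^k|P_aS)\simeq0,\qquad (S|P_aS)\simeq\lambda_a/n .\tag{14}$$
The band coefficients of $F^k$ are bounded and average to one. Therefore
$$|U^k|^2\simeq\gamma(p^k),\qquad (U^k|c^i)\simeq0\ \ (\text{all }i),\qquad (U^k|b^i)\simeq j^i\ \ (i\le k).\tag{15}$$

**Step 3: counting transcripts.** Consider the vectors $c^1,c^2-c^1,\dots$ and $b^1,b^2-b^1,\dots$. Discard those with $|\cdot|^2<1/\log d$. After normalization, the retained vectors have Gram matrix $I+o_P(1)$.

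Let $\tilde c^k$ be the sum of the retained increments of $c$ up to time $k$. Let $\tilde U^k=F^k(S+\tilde c^k)-\tilde c^k$, so that $|\tilde U^k-U^k|=o(1)$. Let $E_k$ project onto the orthogonal complement of all retained increments of $c$ and the retained increments of $b$ up to time $k$. By (15),
$$|E_i\tilde U^k|^2=\gamma(p^k)-j^i+o_P(1),\qquad i\in\{k-1,k\}.\tag{16}$$
Set $\beta^k=|E_k\tilde U^k|^2/|E_{k-1}\tilde U^k|^2\le1$, with $0/0=1$.

Fix $(v,\omega)$ and a possible transcript $\pi$. Form these quantities from $\pi$, whether or not it occurs. Then only $(\bar\Lambda,S)$ is random, and its law is rotation invariant. A rotation fixing $\ker E_{k-1}$ pointwise rotates every $\tilde U^i$ and preserves $\beta^1,\dots,\beta^{k-1}$.

So, given the earlier ratios, $\beta^k$ is either $1$ or $\mathrm{Beta}(\frac{d'-1}2,\frac12)$, where $d'=\operatorname{rank}E_{k-1}\ge d-2K$. Its moment of order $-(d/2-K-1)$ is at most $\mathrm B(\frac12,\frac12)/\mathrm B(\frac{d'-1}2,\frac12)\le d$.

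By independence of the parties, $T_\pi=\prod_{m,k}(\beta_m^k)^{-(d/2-K-1)}$ has conditional mean $d^{O(1)}$. Hence
$$\mathbb E[T_\Pi\,\mathbb P(\Pi\mid v,\omega)]\le\mathbb E\sum_\pi T_\pi\,\mathbb P(\pi\mid v,\omega)\le d^{O(1)}.$$
Jensen's inequality now gives
$$\mathsf H(\Pi\mid v)\ge\mathsf H(\Pi\mid v,\omega)\ge\Big(\frac d2-K-1\Big)\,\mathbb E\sum_{m,k}\log\frac1{\beta_m^k}-O(\log d).\tag{17}$$

**Step 4: the path.** Interpolate the $j_m^k$ linearly. By (16), each $j_m^K$ is w.h.p. at most $\lambda^{\max}+2$. On the exceptional event, use the zero path instead.

Since $\chi(y)\le1/y$, (16) gives
$$\log\frac1{\beta_m^k}\ge\int_{j_m^{k-1}}^{j_m^k}\chi(\gamma_m(p_m^k)-x)\,dx-o_P(1).$$
Replacing $p_m^k$ by its value along the path changes the total by at most $C\eta^{-2}Z$. The left sides are nonnegative and the path integral is bounded, so we may take expectations. Equations (11) and (17), with $K$ large, prove the entropy bound.

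**Step 5: the errors.** In each band, device $m$ does no better than $\hat v=\mathbb E[v\mid P_m,z_m,\Pi]$. Applying (F3) to $P_a(v-\hat v)$ gives $(P_a(v-\hat v)|S+c^K)\simeq-1/n$. By Cauchy–Schwarz and (14),
$$|P_a(v-\hat v)|^2\ge\frac1{n(p^K+\lambda_a)}-o_P(1).$$
Multiply by $w_a$, sum, take expectations and apply Proposition 1. ∎

### A.4 The Cost of Listening

A device would prefer information concentrated on its weak directions, where the weights $w_a$ are largest. The next lemma shows that no protocol with $O(d)$ bits saves anything this way, even with feedback from that device.

**Lemma 3.** Suppose a device with data $D$ has error at most $\mathcal E(p)+o(1)$, where $p\ge p_0$.

(a) $\mathsf I(v;\Pi\mid D)\ge d\,\iota(p)-o(d)$.

(b) Let $D^+$ extend $D$ by proportionally many further samples from that device, unused by the protocol. If $\iota^+$ is the function for the larger sample, then
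$$\mathsf I(D^+;\Pi\mid D)\ge d\,[\iota(p)-\iota^+(p)]-o(d).$$

*Proof.* We may assume $p>p_0$ and pass to subsequences. Fix $p'\in(p_0,p)$ and take $n$ large.

**Step 1: extra observations.** Give the device $(P,z)$ and a fresh uniform orthonormal basis of each band. These bases form a Haar matrix $O$.

Fix a large $T$. For each round $t\le T$ and each pair of bands $a<a'$, reserve a separate block of $\lfloor d/T^2\rfloor$ basis vectors in band $a$. In round $t$, reveal the coordinates of $v$ in this block with fresh Gaussian noise of precision $\lambda_{a'}-\lambda_a$. This *upgrades* the block to the precision of band $a'$.

Before all rounds, also reveal $v$ with isotropic precision $s\le d^{-1/4}$. By (F4), we can choose $s$ so that the posterior covariance $C_t$ after each round satisfies $\mathbb E\|C_t\|_F^2=O(d^{5/4})$. Choose a round $t$ with $\mathbb E\operatorname{tr}(C_{t-1}-C_t)\le\tau^2d/T$.

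Only $O(d/T)$ coordinates are upgraded. The extra observations are independent of $\Pi$ given $(v,D)$. So, given $(D,\Pi)$, they carry at most $O(d/n)+O(d/T)+o(d)$ nats about $v$. We let $d$, then $T$, then $n$ tend to infinity, and call such terms negligible.

Let $\varepsilon_a$ be the expected posterior variance, just before round $t$, of a coordinate in band $a$ that is not yet upgraded. By exchangeability it does not depend on the coordinate.

Fix $a<a'$. Let $I_1$ be the block upgraded from $a$ to $a'$ in round $t$. Let $I_2$ be an equally large block of band $a'$ that is never upgraded. After round $t$:

- a coordinate of $I_1$ has expected variance at most $\varepsilon_a/(1+(\lambda_{a'}-\lambda_a)\varepsilon_a)$, by linear estimation;
- a coordinate of $I_2$ has expected variance at least $\varepsilon_{a'}-2n\tau^2/T$, by the choice of $t$.

**Step 2: the two blocks have equal variance.** Let $G$ be the projection on $I_1$ minus the projection on $I_2$, and let $C=C_t$. We claim that $\mathbb E\operatorname{tr}(GC)=o(d)$.

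By the rectangle property, the posterior after round $t$ is
$$Q(dv)\propto Q_\Pi(dv)\exp\big(\langle h',v\rangle-\tfrac12v^\top\Lambda'v\big).$$
Here $Q_\pi$ is the prior reweighted by the other parties' factors $g_l^\pi(0,v)$, so it belongs to a deterministic family of at most $2^B$ measures. The total precision $\Lambda'$ is a fixed diagonal matrix in the basis $O$, with equal entries on $I_1$ and $I_2$. Swapping the blocks shows that $(\Lambda',G)$ and $(\Lambda',-G)$ have the same law.

W.h.p., $\|C\|_F\le d^{3/4}$, and both $|h'|$ and the norm $|\hat v|$ of the posterior mean are below a fixed constant. For $\hat v$, this follows from $\mathbb E(|\hat v|-2\tau)_+\le\mathbb E(|v|-2\tau)_+\to0$.

Fix a small $\zeta\neq0$. Take a $\zeta^2$-net of this ball in the norm $|\cdot|$, with $e^{O(d)}$ points. For a transcript $\pi$ and a net point $x$, define
$$\mathcal F(Q')=\mathrm{KL}(Q'\|Q_\pi)+\tfrac12\operatorname{tr}(\Lambda'\operatorname{Cov}Q'),\qquad \Phi_{\pm}=\inf_{Q'}\big\{\mathcal F(Q')\pm\tfrac\zeta2\operatorname{tr}(G\operatorname{Cov}Q')\big\}.$$
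The infimum is over laws with mean within $\zeta^2$ of $x$ and $\|\operatorname{Cov}Q'\|_F\le d^{3/4}$.

The functions $\Phi_\pm$ are finite, identically distributed, and $O(d^{3/4})$-Lipschitz in $O$. They ignore the signs of basis vectors, so (F2) applies. It gives $|\Phi_+-\Phi_-|\le\zeta^2d$ except with probability $4e^{-c\zeta^4d^{3/2}}$. W.h.p. this holds for all $(\pi,x)$ at once.

Take $\pi=\Pi$ and $x$ nearest to $\hat v$. Then $Q$ is admissible, so
$$\Phi_-\le\mathcal F(Q)-\tfrac\zeta2\operatorname{tr}(GC).$$
Every admissible $Q'$ has mean within $2\zeta^2$ of $\hat v$. Also $\mathbb E_Q[v^\top Gv]=o_P(d)$, because $G$ is traceless and independent of $v$. Thus, w.h.p. and uniformly in $Q'$,
$$\mathrm{KL}(Q'\|Q)=\mathcal F(Q')-\mathcal F(Q)+O(\zeta^2d),$$
$$\mathbb E_{Q'}[v^\top Gv]=\operatorname{tr}(G\operatorname{Cov}Q')-\operatorname{tr}(GC)+O(\zeta^2d).$$

Averaging a posterior returns the prior, so
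$$\mathbb E\,\mathbb E_Qe^{-\zeta v^\top Gv/2}=(1-\zeta^2\tau^4)^{-\#I_1/2}.$$
By Markov's inequality, $\log\mathbb E_Qe^{-\zeta v^\top Gv/2}\le\zeta^2\tau^4d$ w.h.p. Apply $\mathrm{KL}(Q'\|Q)\ge\mathbb E_{Q'}\psi-\log\mathbb E_Qe^\psi$ with $\psi=-\zeta v^\top Gv/2$. This gives
$$\Phi_+\ge\mathcal F(Q)+\tfrac\zeta2\operatorname{tr}(GC)-O(\zeta^2d).$$

Hence $\zeta\operatorname{tr}(GC)\le O(\zeta^2d)$ w.h.p., with a constant independent of $\zeta$. Using both signs and letting $\zeta\to0$ gives $\operatorname{tr}(GC)=o_P(d)$. The claim follows because $|\operatorname{tr}(GC)|/d\le\mathbb E_Q|v|^2$ is uniformly integrable.

**Step 3: the error profile.** Take subsequential limits of the $\varepsilon_a$ in $d$ and then $T$. Steps 1 and 2 give
$$\varepsilon_{a'}\le\frac{\varepsilon_a}{1+(\lambda_{a'}-\lambda_a)\varepsilon_a}\qquad(a<a').$$
So once $x_a=\varepsilon_a-1/(p'+\lambda_a)$ is nonpositive, it stays nonpositive for larger $a$. For large $n$, the error assumption gives $\sum_aw_ax_a\le0$.

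Let $a_0$ be the first index with $x_{a_0}\le0$. For every nonnegative nondecreasing sequence $\Gamma_a$,
$$\sum_a\Gamma_aw_ax_a\le\Gamma_{a_0}\sum_aw_ax_a\le0 .\tag{18}$$

**Step 4: information.** Let $\mathcal O$ be everything the device knows before round $t$, and let $e=v-\mathbb E[v\mid\mathcal O]$. We omit negligible terms.

Taking $\Gamma_a=(p'+\lambda_a)/w_a$ in (18) gives $\mathbb E[e^\top(p'+\bar\Lambda)e]\le d$. Comparison with a Gaussian density yields
$$\mathsf h(v\mid\mathcal O)\le\tfrac12\log\det\big(2\pi \mathrm e\,(p'+\bar\Lambda)^{-1}\big).$$
Given $D$ alone, $v$ is Gaussian with precision $p_0+\Lambda$. Subtracting the entropies gives $\mathsf I(v;\Pi\mid D)\ge d\,\iota(p')$. Letting $p'\uparrow p$ proves (a).

For (b), let $(X',y')$ be the further samples. Put
$$C^*=\sum_a\Big(\rho^2\sqrt{w_a}+\frac{w_a}{p'+\lambda_a}\Big)P_a,\qquad \Sigma=\sigma^2I+X'C^*X'^\top,\qquad \Gamma=\mathbb E_{X'}[X'^\top\Sigma^{-1}X'].$$
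By rotation invariance, $\Gamma=\sum\Gamma_aP_a$ with bounded $\Gamma_a\ge0$. These coefficients are the partial derivatives of $\mathbb E_{X'}\log\det\Sigma$, a symmetric concave function of the eigenvalues of $C^*$. Those eigenvalues are nonincreasing in $a$, so $\Gamma_a$ is nondecreasing.

The error $e_u=u-\mathbb E[u\mid\mathcal O]$ is $Ae$ plus conditionally independent noise of covariance $\rho^2A$. By (9) and (18),
$$\mathbb E[e_u^\top\Gamma e_u]-\operatorname{tr}(\Gamma C^*)=\tfrac dn\textstyle\sum_a\Gamma_aw_ax_a\le0 .$$
Comparison with a Gaussian density of covariance $\Sigma$ therefore gives $\mathsf h(y'\mid\mathcal O,X')\le\frac12\mathbb E\log\det(2\pi \mathrm e\,\Sigma)$.

Let $Y'$ be an isotropic Gaussian observation of $v$ with precision $p'-p_0$. By (9), the last bound equals $\mathsf h(y'\mid D,Y',X')$ up to negligible terms. The extra observations concern $y'$ only through $v$, so their contribution is also negligible. Thus
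$$\mathsf I(D^+;\Pi\mid D)\ge\mathsf I(D^+;Y'\mid D)=\mathsf I(v;Y'\mid D)-\mathsf I(v;Y'\mid D^+)=d\,[\iota(p')-\iota^+(p')].$$
Let $p'\uparrow p$. ∎

### A.5 Proofs of the Main Results

**Proof of Theorem 1.** *Upper bound.* The case $j=0$ is Proposition 2. Otherwise fix $0<j'<j$ and run $K$ rounds with $\Delta=j'/K$. The costs in Lemma 1(b), divided by $M$, form Riemann sums that converge to $R(j')<R(j)$ as $K\to\infty$. The error tends to $\mathcal E(p(j'))$. Let $j'\uparrow j$.

*Lower bound.* Let $\tau<\infty$. Since $R$ is strictly increasing, it suffices to show that limiting error at most $\mathcal E(p(j))$, along any subsequence, requires rate at least $R(j)$.

Given $D_m$, the bits written by $m$ are determined by the earlier bits. So $\mathsf H(\Pi\mid D_m)$ is at most $\log2$ times the expected number of bits written by the others. The rectangle property also gives $\sum_m\mathsf H(\Pi\mid v,D_m)=(M-1)\mathsf H(\Pi\mid v)$. Summing over $m$,
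$$B\log2\ge\mathsf H(\Pi\mid v)+\frac1{M-1}\sum_m\mathsf I(v;\Pi\mid D_m).\tag{19}$$

*The second term.* Put $x=1/(p+\lambda)$ and $w=(1-\rho^2\lambda)^2$, with integrals taken against $\mu$. Then $2\iota'/|\mathcal E'|=\int x/\int wx^2$. Its logarithmic derivative is
$$2\,\frac{\int wx^3}{\int wx^2}-\frac{\int x^2}{\int x}\ge0,$$
because $wx$ is increasing in $x$. Hence $\iota$ is a convex decreasing function of $\mathcal E$.

We may assume that devices output posterior means. By Proposition 2, along a subsequence their errors tend to values $\mathcal E(p_m)$ with $p_0\le p_m<\infty$. Lemma 3(a) and Jensen's inequality give
$$\sum_m\mathsf I(v;\Pi\mid D_m)\ge Md\,\iota(p(j))-o(d).\tag{20}$$

*The first term.* Take the path from Lemma 2, with $\eta\le\min_{0\le x\le j}(\gamma(p(x))-x)$. Put
$$J=p_0+\sum_mj_m,\qquad V(J,y)=\int_0^y\chi(\gamma(J-x)-x)\,dx .$$
The chain rule gives
$$\sum_m\int\chi(\gamma(p_m)-j_m)\,dj_m=\sum_mV(J,j_m)\Big|_{\rm end}+\int\sum_m(-\partial_JV)(J,j_m)\,dJ .$$

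Both $V$ and $-\partial_JV$ are convex in $y$. Indeed, their derivatives $\chi(\gamma(J-y)-y)$ and $-\chi'(\gamma(J-y)-y)\,\gamma'(J-y)$ are nondecreasing in $y$. Replacing every $j_m(t)$ by the average over $m$ preserves $J$ and cannot increase the right side. If $\bar j$ is the final average, the path integral is therefore at least $M\Psi(\bar j)$, where
$$\Psi(y)=\int_0^y\chi(\gamma(p(x))-x)\,dx .$$
By Lemma 2 and convexity of $\mathcal E$, we also have $\mathbb E\,\mathcal E(p(\bar j))\le\mathcal E(p(j))+\epsilon+o(1)$.

Next we check that $\Psi(y)$ is a convex decreasing function of $\mathcal E(p(y))$. This amounts to showing that $\Psi'(y)/|\mathcal E'(p(y))|$ is nondecreasing. Where $\gamma(p(y))-y\ge\eta$, this ratio equals the nondecreasing function $2\iota'/|\mathcal E'|$ divided by
$$\frac{\gamma(p(y))-y}{p(y)+\gamma(p(y))}=\int\frac{\lambda-y}{p(y)+\lambda}\,d\mu,$$
which is positive and decreasing. Elsewhere, the concave function $\gamma(p(y))-y$ is below its initial value and so is decreasing. There $\Psi'$ increases while $|\mathcal E'|$ decreases.

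Jensen's inequality and $\epsilon\to0$ now give $\mathsf H(\Pi\mid v)\ge\frac12Md\,\Psi(j)-o(d)$. By the choice of $\eta$, $\Psi(j)$ is the integral in (4). Together with (19) and (20), this shows that the rate is at least $R(j)$.

For $\tau=\infty$, a worst-case guarantee holds under every Gaussian prior. Apply the bound just proved and let $p_0\downarrow0$. The formulas are continuous there because $\kappa>1$. ∎

**Proof of Corollary 1.** (a) Let $p=p(j_*)$ and $\nu'=\nu(p)$. By (3), $\mathcal E(p)<\nu'$, so $\nu'<\sigma^2/(\kappa-1)$. Also $p\ge(M-1)/(\rho^2+\nu')$. Substituting into (3) gives
$$\mathcal E(p)\le\mathcal E_{\rm LG}(\nu',M)<\mathcal E_{\rm LG}(\sigma^2/(\kappa-1),M).$$
The strict inequality persists for $j<j_*$ close to $j_*$.

(b) In this limit, $\nu(p)\to\nu$ and $\gamma(p)\to1/(\rho^2+\nu)$ uniformly. Substitute $(M-1)j=(M'-1)/(\rho^2+\nu)$ into (3) and (4). ∎

**Proof of Theorem 2.** Treat the pooled training set as the only speaking party, and the global model as its transcript $\Pi$. By Proposition 2, its function $\gamma$ takes the value $p_*-p_0$ at $p_0$.

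*Upper bound.* Take steps of sizes $q_k-q_{k-1}$, omitting zero steps. Convey step $k$ to the classes $l\ge k$. More samples increase $\Lambda$, so the maximum in Lemma 1(b) is attained at $l=k$. At this step, $1/(1-\theta)=(p_*-q_{k-1})/(p_*-q_k)$. The costs sum to (5), and class $k$ reaches error $\mathcal E_k(q_k)$ from the first $k$ steps.

*Lower bound.* We have $B\log2\ge\mathsf H(\Pi\mid v)+\mathsf I(v;\Pi)$. Apply Lemma 2 to the speaker and one silent device of class $L$, with $\eta\le p_*-q_L$. Let $j$ be the speaker's endpoint.

Since $\mathcal E_L$ is convex and strictly decreasing, $\mathbb Ej\ge q_L-p_0$ in the limit $d\to\infty$, $\epsilon\to0$. Since $y\mapsto\int_0^y\chi(p_*-p_0-x)\,dx$ is convex and increasing,
$$\mathsf H(\Pi\mid v)\ge\frac d2\log\frac{p_*-p_0}{p_*-q_L}-o(d).$$

The errors depend only on marginal laws, so we may realize the classes as nested samples $D^1\subset\dots\subset D^L$ from one new device. These are independent of $\Pi$ given $v$. The chain rule and Lemma 3 give
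$$\mathsf I(v;\Pi)\ge\sum_{k<L}\mathsf I(D^{k+1};\Pi\mid D^k)+\mathsf I(v;\Pi\mid D^L)\ge d\sum_{k<L}[\iota_k(q_k)-\iota_{k+1}(q_k)]+d\,\iota_L(q_L)-o(d).$$
Because $\iota_1(q_0)=0$, the two bounds add up to (5). ∎
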